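# Shallow Stochastic Feedforward Networks: Approximation at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sigmoid stochastic network with one hidden layer of $2^{s-1}-1$ units can approximate every distribution on $s$ bits arbitrarily well, while counting parameters only excludes widths below about $2^s/s$. We ask how many units can be saved when a fixed error in total variation is tolerated. For every sufficiently small constant error, the uniform distribution on a random subset of the cube requires $\Theta(2^s/(\log s\log\log s))$ hidden units, with no restriction on the weights. Thus a shallow network needs $s^{1-o(1)}$ times more parameters than the dimension of the probability simplex, even at constant accuracy. The obstruction is the independence of the hidden units. We also show that a saving of $\exp((\log\log s)^{1-o(1)})$ is possible for every target distribution.

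## 1 Introduction

A basic question about stochastic feedforward networks is how large they must be in order to approximate a given target. Merkh and Montúfar (2019) showed that, with $d$ binary inputs and $s$ binary outputs, one hidden layer of $2^d(2^{s-1}-1)$ units approximates every Markov kernel arbitrarily well. Their lower bound, $(2^d(2^s-1)-s)/(s+d+1)$, comes from counting parameters. They asked whether more compact networks exist, and how large the error of a network below the universal size must be.

This work addresses both questions for shallow networks. Each hidden unit has $s$ outgoing weights. One might therefore expect about $2^s/s$ units per input to suffice, especially once a fixed error is allowed and dimension is no longer an obstacle. This expectation is false. For a fixed number of inputs and a small constant error, our results are the following.

- *For almost all sets $S$ of $s$-bit strings, a shallow network that approximates the uniform distribution on $S$ has at least $c\,2^s/(\log s\log\log s)$ hidden units.*
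- *For almost all $S$, this order is attained.*
- *Every distribution can be approximated with $2^s/\exp((\log\log s)^{1-o(1)})$ hidden units.*

The idea of the lower bound is as follows. A typical output is determined, up to a few coordinates, by a single rarely active hidden unit. To make full use of its $s$ weights, this unit would need the rest of the layer to select exactly one of many small modifications of the output. Independent units cannot make such a selection reliably. If one modification occurs with constant probability, then so do three at once, and the resulting outputs are too numerous to stay inside a random set.

Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 state and prove the lower bound. Sections 6 and 7 do the same for the upper bounds. Section 8 lists open problems.

## 2 Overview of Previous Works

Sigmoid belief networks were introduced by Neal (1992). The shallow bounds quoted above go back to Montúfar (2015). In those constructions the output weights grow geometrically, so that the active unit of largest index decides the output. We use the same device in Section 7. Montúfar and Morton (2015) studied which strings the output layer can produce, which yields lower bounds linear in $s$. Upper bounds on the maximal error of related models are discussed by Montúfar, Rauh and Ay (2013). For deep networks, Smirnov (2026) obtained exact representation of positive distributions. Dimension arguments give no error bound that is uniform in $s$, and we know of no earlier lower bound for shallow networks at fixed accuracy that reaches the parameter count.

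The order $2^s/(\log s\log\log s)$ is known as the length of the shortest disjunctive normal form of a random Boolean function, by work of Kuznetsov and Korshunov; see Pippenger (2003), and Blais and Tan (2015) for approximate versions. Our matching upper bound uses the subcubes familiar from that problem. Our lower bound says that arbitrary real weights do no better, up to a constant factor.

Lower bounds for sampling are also studied in circuit complexity (Viola, 2012; Byramji et al., 2026). In that language, we bound the number of independent, arbitrarily biased bits needed by one layer of threshold gates.

## 3 Shallow Networks and Approximation Errors

### The Model

Once its input is fixed, a shallow network is a network without inputs and with the same number of hidden units. We therefore take $d=0$ unless stated otherwise. Outputs lie in $\Omega=\{-1,1\}^s$. A network with $m$ hidden units produces
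$$
Y=\operatorname{sgn}V,\qquad V=b+\xi+\sum_{a=1}^m h_aw_a .
$$
Here $b,w_a\in\mathbb R^s$, the $h_a$ are Bernoulli variables with means $\pi_a$, the $\xi_i$ are standard logistic variables, and all of these variables are independent. Signs are taken coordinatewise, with $\operatorname{sgn}0=1$. Averaging over $\xi$ gives the usual sigmoid output units.

We call $(h,\xi)$ a *configuration* and $V$ its *pre-activation*. A unit is *active* if $h_a=1$. We write $\pi(A)=\sum_{a\in A}\pi_a$, and $\pi(\cdot\mid A)$ for the normalized restriction of $\pi$ to $A$.

Let $u$ and $u_S$ be the uniform distributions on $\Omega$ and on $S\subseteq\Omega$. The *measure* of a set of strings refers to $u$, and the distance between distributions is total variation. Let $m_\epsilon(p)$ be the least $m$ for which some network has output distribution within $\epsilon$ of $p$. Let $m_\epsilon(d,s)$ be the least width that approximates every Markov kernel with $d$ inputs and $s$ outputs within $\epsilon$ in each row.

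Logarithms are natural unless a base is shown. *Almost all* means a fraction $1-o(1)$, and *whp* means with probability $1-o(1)$, as $s\to\infty$.

### Probabilistic Tools

Besides the inequalities of Hoeffding, Bernstein, McDiarmid and Pinsker, we use three facts.

First, $H$ linear forms on $\mathbb R^D$ have at most $(H+1)^D$ sign patterns.

Second, the strings that agree with a given string on at least $4/5$ of $\ell$ given coordinates have measure at most $e^{-\ell/6}$. A Hamming ball of radius $s/3$ has measure at most $e^{-s/18}$.

Third, let $X_j$ be independent real variables with independent copies $X_j'$. Esseen (1968) showed that $\sum_jX_j$ falls in any given interval of length $\lambda>0$ with probability at most $C(\sum_j\mathbb E\min\{1,(X_j-X'_j)^2/\lambda^2\})^{-1/2}$, for an absolute constant $C$. Consider $Z=Z_0+\sum_aN_ac_a$ with independent terms, where each $N_a$ is Bernoulli with mean $r_a\le1/2$ or Poisson with mean $r_a$. Splitting the Poisson variables into small ones, we get, for $M\ge1$,
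$$
\Pr(|Z|\le M\lambda)=O(M)\Big(\sum_a r_a\min\{1,c_a^2/\lambda^2\}\Big)^{-1/2}. \tag{1}
$$

## 4 Results on the Necessary Width

**Theorem 1.** *There are absolute constants $c,\epsilon_0>0$ such that almost all $S\subseteq\Omega$ satisfy*
$$
m_{\epsilon_0}(u_S)\ \ge\ c\,\frac{2^s}{\log s\,\log\log s}.
$$

Placing $u_S$ in one row of a kernel and using Pinsker's inequality gives the following.

**Corollary 2.** *Let $d\ge0$ and let $s$ be large. For shallow networks with fewer than $c\,2^s/(\log s\log\log s)$ hidden units, some kernel has a row that cannot be approximated within $\epsilon_0$ in total variation, nor within $2\epsilon_0^2$ in Kullback–Leibler divergence.*

For fixed $d$, the width in Theorem 4 of Merkh and Montúfar (2019) can therefore be reduced by at most a factor $O(\log s\log\log s)$, even if arbitrary accuracy is replaced by the constant $\epsilon_0$.

## 5 Proofs for the Necessary Width

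After fixing the target, the proof has three steps.

- We attach to each hidden unit a list of polynomially many strings, such that the output usually lies in the list of an active unit.
- We find units that place the output in their own list almost whenever they are switched on.
- We show that the lists of such units can be shortened. Doing this twice gives lists of size about $\log s\log\log s$, which must still cover a substantial part of the cube.

### 5.1 The Target Set

We need $S$ to be unbiased on sets with short descriptions. Fix a prime $Q\in[s^{15},2s^{15}]$. A *design set* is a set of the form
$$
\Big\{\operatorname{sgn}\sum_{t=1}^{s^{12}}z_{t,\,x+x't}\ :\ x,x'\in\mathbb Z_Q\Big\},\qquad z_{t,k}\in\mathbb R^s .
$$
For integers $2\le n,r\le(\log s)^{10}$ we also define two kinds of families of subsets of $\Omega$, called *catalogues*.

- $\mathcal G(n,r)$ consists of the sets $g(K_1\times K_2\times K_3)$ with $K_l\subseteq[n]$. At most $r$ coordinates of $g$ have the form $\operatorname{sgn}(x_{k_1}+x'_{k_2}+x''_{k_3})$, with real numbers depending on the coordinate, and the others equal $1$.
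- Let $v=(v_1,\dots,v_n)$ be vectors in $\mathbb R^s$ and let $J\subseteq[s]$ have size at most $(\log s)^{10}$. Then $\mathcal H(v,J,r)$ consists of the sets $g([n])$, where $g_i(k)=\pm\operatorname{sgn}(v_{k,i}+\theta_i)$ on $J$ and on at most $r$ further coordinates, and $g_i=1$ elsewhere.

Counting coordinates and sign patterns gives
$$
\log|\mathcal G|=O(r\log s+rn\log n),\qquad \log|\mathcal H|=O(r\log s+(|J|+r)\log n). \tag{2}
$$
A string $\tau$ is *bad* for a catalogue $\mathcal D$ if some set $D$ satisfies
$$
\tau D\in\mathcal D\quad\text{and}\quad |D|>4|D\setminus S|+8\log(s^2|\mathcal D|),
$$
where $\tau D$ denotes coordinatewise multiplication by $\tau$.

**Lemma 3.** *Almost all $S$ have the following properties.*

1. *$|S|\ge2^s/3$.*
2. *Every design set $D$ satisfies $|D|\le4|D\setminus S|+Q^2/s$.*
3. *For every catalogue, the bad strings have measure at most $1/s$.*

*Proof.* The first property follows from Hoeffding's inequality. The same inequality gives $\Pr(|D\setminus S|<|D|/4)\le e^{-|D|/8}$ for a fixed $D$. There are $\exp(O(Qs^{13}\log s))$ design sets, and $Q^2/s\ge Qs^{14}$. A union bound gives the second property.

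For a fixed catalogue, each $\tau$ is bad with probability at most $s^{-2}$. This event depends only on $S$ within distance $2(\log s)^{10}$ of $\tau$. Changing $S$ at one string therefore changes the number of bad strings by at most $2^{o(s)}$. By McDiarmid's inequality, the third property fails for this catalogue with probability at most $\exp(-2^{s-o(s)})$. The catalogue $\mathcal H$ depends on $v$ only through the order of the entries in each coordinate, so there are at most $2^{s^2}$ catalogues. ∎

We prove the bound of Theorem 1 for all large $s$ and all $S$ as in Lemma 3. Suppose that no constants $c,\epsilon_0$ work. Then along a sequence $s\to\infty$ there are such sets $S$, networks with output distributions $q$, and numbers $\eta\to0$ with
$$
\|q-u_S\|_{\rm TV}\le\eta,\qquad m\le\frac{\eta^3\,2^s}{\log s\log\log s},\qquad \eta\ge\frac1{\log\log s}. \tag{3}
$$
All limits in this section are along this sequence. Replacing $h_a$ by $1-h_a$ where needed, we assume $\pi_a\le1/2$.

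### 5.2 The Owner of an Output

Put $K_0=s^{40}$.

**Lemma 4.** *There are lists $\mathcal L_a\subseteq\Omega$ with*
$$
|\mathcal L_a|\le K_0,\qquad \sum_{a:\,y\in\mathcal L_a}\pi_a\le K_02^{-s}\quad\text{for all }y, \tag{4}
$$
*such that with probability $1-O(\eta)$ the configuration has an **owner**. An owner is an active unit $a$ with $Y\in\mathcal L_a$ and $|w_{ai}|\ge|V_i|$ for at least $s/3$ coordinates $i$.*

*Proof.* **Splitting $V$ into pieces.** Choose $\lambda_i>0$ with $\sum_a\pi_a\min\{1,w_{ai}^2/\lambda_i^2\}=s^4$. If there is no solution, put $\lambda_i=0$. By (1), and since $V_i$ has no atoms, $\Pr(|V_i|\le s\lambda_i)=O(1/s)$.

Call $a$ large if $|w_{ai}|>\lambda_i$ for some $i$. The large units have total $\pi$-mass at most $s^5$. Partition them into at most $s^{11}+1$ groups, each a singleton or of mass at most $2s^{-6}$. With probability $1-O(1/s)$, no group has two active units.

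Give each remaining unit the cost $\pi_a\sum_{i:\lambda_i>0}w_{ai}^2/\lambda_i^2\le s$. The total cost is at most $s^5$, so these units form at most $s^4+1$ groups of cost at most $2s$.

The sums over the groups, the bias, and the $s$ noise terms $\xi_ie_i$ are independent pieces of $V$. Padding with zeros, write $V=\sum_{t\le s^{12}}Z_t$. Call a piece large if it comes from a group of large units.

By Bernstein's inequality, with probability $1-e^{-\Omega(s)}$ all groups of the second kind satisfy $|Z_{t,i}-\mathbb EZ_{t,i}|\le s\lambda_i$ for all $i$. A noise term affects only one coordinate. Hence, with probability $1-O(1/s)$,
$$
Y\text{ is within distance }s/3\text{ of }Y^{(t)}:=\operatorname{sgn}(V-Z_t+\mathbb EZ_t)\quad\text{for every piece }t\text{ that is not large.} \tag{5}
$$

**One piece nearly determines the output.** Take independent copies $Z_{t,k}$, $k\in\mathbb Z_Q$, and put $Y_{x,x'}=\operatorname{sgn}\sum_tZ_{t,x+x't}$. Each of these strings has law $q$, and together they form a design set $D$. Thus $\mathbb E|D|\le4\eta Q^2+Q^2/s\le5\eta Q^2$. By symmetry, $Y_{0,0}$ differs from all the others with probability at most $5\eta$.

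Any other index shares at most one piece with $(0,0)$, and each piece is shared with fewer than $Q$ indices. Let $q_t(y\mid z)=\Pr(\operatorname{sgn}(V-Z_t+z)=y)$. Given the pieces of $(0,0)$, the probability that $Y_{0,0}$ is repeated is at most
$$
Q^2q(Y_{0,0})+Q\sum_tq_t(Y_{0,0}\mid Z_{t,0}).
$$
Put $K=4Qs^{12}$ and
$$
\Lambda_t(z)=\{y:\ q(y)\le6\cdot2^{-s},\ q_t(y\mid z)\ge1/K\}.
$$
Since $u_S\le3u$, we have $\Pr(q(Y)>6\cdot2^{-s})\le2\eta$. Outside this event, an output lying in none of the sets $\Lambda_t(Z_t)$ is repeated with probability at most $1/2$. Therefore, with probability at least $1-12\eta$, we have $Y\in\Lambda_t(Z_t)$ for some $t$. Markov's inequality also gives
$$
\Pr(y\in\Lambda_t(Z_t))\le6K2^{-s}\quad\text{for all }y. \tag{6}
$$

**This piece is a single unit.** As $Y^{(t)}$ is independent of $Z_t$, (6) shows that $\Lambda_t(Z_t)$ meets the ball of radius $s/3$ around $Y^{(t)}$ with probability at most $6Ke^{-s/18}$. By (5), we may assume that $t$ is large.

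The group of a large piece is entirely inactive with probability at least $1/2$. Hence $q_t(y\mid0)\le2q(y)$, and $\Lambda_t(0)$ is empty. So we may assume that exactly one unit $a$ of the group is active. Define $\mathcal L_a=\Lambda_t(w_a)$ for each large unit $a$ of group $t$, and $\mathcal L_a=\emptyset$ for the other units. A large unit is the only active unit of its group with probability at least $\pi_a/2$. Summing (6) over $t$ now gives (4).

Finally, $V^{-a}=V-h_aw_a$ is independent of $h_a$, and its law is at most twice the law of $V$. By (4), the probability that the list of some active unit $a$ meets the ball of radius $s/3$ around $\operatorname{sgn}V^{-a}$ is at most $2K_0e^{-s/18}$. Otherwise, switching off our unit $a$ changes at least $s/3$ signs, and $|w_{ai}|\ge|V_i|$ at each of them. ∎

### 5.3 Switching On Additional Units

Call a sequence *slow* if it is $O(\log^{(j)}(1/\eta))$ for every fixed $j$, where $\log^{(j)}$ is the $j$-fold logarithm. Slow sequences are closed under sums and products, and some of them tend to infinity.

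A *class* is a probability distribution $\alpha$ on the units with nonempty lists, such that $\alpha(a)\le\Gamma\pi_a$ for a slow $\Gamma$. A *sprinkling* from $\alpha$ at a slow rate $t$ is a vector $\sum_aN_aw_a$, with independent Poisson variables $N_a$ of means $t\alpha(a)$. A *background* is the sum of $V$ and a bounded number of independent sprinklings.

**Lemma 5.** *Let $U$ be a background, and let $a$ be drawn independently from a class. Let $W$ be $U$ or $U+w_a$. Whp $W$ is the pre-activation of the configuration obtained by switching on the added units, this configuration has an owner, and $\operatorname{sgn}W\in S$. Moreover,*
$$
\Pr(\operatorname{sgn}W\in E)=o(1)\quad\text{uniformly over all }E\subseteq\Omega\text{ with }u(E)\le\eta. \tag{7}
$$

*Proof.* Whp the number of added units is at most a slow $k$. Given how many come from each class, they are independent draws. Units with nonempty lists have $\pi_a\le K_02^{-s}$, so whp the added units are distinct and were inactive.

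Let $f$ be a $[0,1]$-valued function of the configuration $\omega$, and let $\omega^{+a}$ be $\omega$ with $a$ switched on. For $a\sim\alpha$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\big[(1-h_a)f(\omega^{+a})\big]\le\mathbb E\Big[f(\omega)\sum_{a'}\frac{h_{a'}\alpha(a')}{\pi_{a'}}\Big]\le\sqrt{(1+\Gamma)\,\mathbb Ef}.
$$
Iterating, a set of configurations of original probability $O(\eta)$ is reached with probability at most $(1+\Gamma)\,O(\eta)^{2^{-k}}+o(1)=o(1)$. Apply this to the configurations without an owner, those with output outside $S$, and those with output in $E$. ∎

A class $\alpha$ *pins* a background $U$ *within $K$* if there are sets $M_a$ of size at most $K$ such that $\operatorname{sgn}(U+w_a)\in M_a$ whp, for $a\sim\alpha$ independent of $U$. We study the following statement.

> $\mathcal P(K)$: Any bounded number of backgrounds are pinned within $K$ by a common class.

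**Proposition 6.** *$\mathcal P(K_0)$ holds.*

*Proof.* **A class of owners.** Take a slow $\Gamma\to\infty$. Let $\kappa_i\ge0$ be minimal with $\pi\{a:|w_{ai}|>\kappa_i\}\le\Gamma$. If $\kappa_i>0$, the units with $|w_{ai}|\ge\kappa_i$ have mass greater than $\Gamma$. So $\Pr(|V_i|\le\kappa_i)=o(1)$ by (1), and this is trivial if $\kappa_i=0$. Hence whp there is an owner in
$$
A=\{a:\ \mathcal L_a\ne\emptyset,\ |w_{ai}|>\kappa_i\text{ for at least }s/4\text{ coordinates}\}.
$$
It follows that $1/2\le\pi(A)\le4\Gamma$, and $\pi(\cdot\mid A)$ is a class.

**Bounding the backgrounds.** Let $\beta$ be the average of this class and all classes used in the given backgrounds. Take a slow $t$ such that $\Gamma$ and all their rates are $o(t)$. Let $\lambda_i\ge0$ be minimal with $\beta\{a:|w_{ai}|>\lambda_i\}\le1/t$. Put $V^0=V-\sum_{a\in A}h_aw_a$.

Let $U$ be $V$ or one of the given backgrounds. Then $U-V^0$ is a sum in which $w_a$ has expected multiplicity $o(t)\beta(a)$. For each $i$, whp the sum has at most $t$ terms, and none exceeds $\lambda_i$ in absolute value in coordinate $i$. So whp $|U_i-V_i^0|\le t\lambda_i$ for all but $o(s)$ coordinates.

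In particular, whp $Y$ agrees with $\operatorname{sgn}V^0$ on all but $o(s)$ coordinates of $B=\{i:|V^0_i|>t\lambda_i\}$. If $|B|\ge s/100$, this confines $Y$ to a set of measure $e^{-\Omega(s)}$ determined by $V^0$. The units of $A$ are independent of $V^0$, so by (4) whp no active unit of $A$ lists such a string. Hence $|B|<s/100$ whp. Each given background therefore whp satisfies
$$
|U_i|\le2t\lambda_i\quad\text{for all but }s/50\text{ coordinates.} \tag{8}
$$

**A dominating class.** Let $G_a=\{i:|w_{ai}|>2t\lambda_i\}$, and let $A'$ be the set of units with nonempty lists and $|G_a|\ge s/4$. Let $X$ be a sprinkling from $\beta$ at rate $t^4$. By (1), $\Pr(|V_i+X_i|\le2t\lambda_i)=O(t^{-1/2})$. By Lemma 5, whp $V+X$ has an owner in $A'$. Thus $\pi(A')+t^4\beta(A')\ge1/2$. So $1/\pi(A')$ is slow, and $\alpha=\pi(\cdot\mid A')$ is a class.

Draw $a\sim\alpha$. By (8), whp $\operatorname{sgn}(U+w_a)$ agrees with $\operatorname{sgn}w_a$ on at least $4/5$ of $G_a$. Given $a$, such strings have measure $e^{-\Omega(s)}$. Each unit $a'$ is active in $U$ with probability at most a slow multiple of $\pi_{a'}$, independently of $a$. By (4), whp none of these units lists the output. An owner exists whp, so it is $a$. We can take $M_a=\mathcal L_a$. ∎

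### 5.4 Shortening the Lists

**Proposition 7.** *Suppose that $\mathcal P(K)$ holds, where $\log s\le K\le K_0$. Put*
$$
L=\lceil72\log K\rceil,\qquad \mu=L\log s+L^5\sqrt{\log s}.
$$
*Then $\mathcal P(2\lceil\mu/\eta\rceil)$ holds.*

We describe the argument for one background $U$. For several backgrounds, each of the two applications of $\mathcal P(K)$ below is made to all of them at once.

Let $\beta$ pin $U$ within $K$. Let $\lambda_i\ge0$ be minimal with $\beta\{a:|w_{ai}|>\lambda_i\}\le1/10$. Define the big and the small coordinates of a vector by
$$
B(v)=\{i:|v_i|>\lambda_i\},\qquad T(v)=\{i:|v_i|\le50\lambda_i\}.
$$
Let $X,X'$ be independent sprinklings from $\beta$, at a common slow rate tending to infinity. By (1),
$$
\Pr(|X_i+x|\le50\lambda_i)=o(1)\quad\text{uniformly in }x\in\mathbb R\text{ and in }i\text{ with }\lambda_i>0. \tag{9}
$$
Let $\alpha$ pin both $U+X$ and $U+X+X'$ within $K$, and draw $a\sim\alpha$ independently. We will show that $\alpha$ pins $U$ within $2\lceil\mu/\eta\rceil$.

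**Lemma 8.** *Whp each of the sets $B(U)$, $T(w_a)$, $T(w_a+X)$ and*
$$
F=\{i:\operatorname{sgn}(w_{ai}+X_i)\ne\operatorname{sgn}w_{ai}\}
$$
*has at most $L$ elements.*

*Proof.* Put $\ell=24\log K$, so that $e^{-\ell/6}=K^{-4}$. Note that $1/\eta\le K$.

For the first set, draw $a'\sim\beta$ and put $Y'=\operatorname{sgn}(U+w_{a'})$. By pinning and (7), whp $Y'$ lies in
$$
M'_{a'}=\{y:\ \Pr(Y'=y\mid a')\ge K^{-2},\ \Pr(Y'=y)\le2^{-s}/\eta\}.
$$
Markov's inequality gives $\Pr(y\in M'_{a'})\le K^32^{-s}$ for every $y$. Given $U$, each $i\in B(U)$ has $Y'_i=\operatorname{sgn}U_i$ with probability at least $9/10$. So with probability at least $1/2$, this holds on $4/5$ of $B(U)$. Since $a'$ is independent of $U$,
$$
\tfrac12\Pr(|B(U)|>\ell)\le o(1)+K^3e^{-\ell/6}=o(1).
$$

Next let $w$ be $w_a$ or $w_a+X$. Whp $\operatorname{sgn}(U+X'+w)$ is one of $K$ strings determined by $a$. By (9), whp it agrees with $\operatorname{sgn}(U+X')$ on $4/5$ of $T(w)$; agreement is automatic where $\lambda_i=0$. Given $a$ and $w$ with $|T(w)|>\ell$, this confines the independent string $\operatorname{sgn}(U+X')$ to a set of measure at most $K^{-3}\le\eta$. By (7), $|T(w)|\le\ell$ whp.

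Finally, let $F'$ be the set where $\operatorname{sgn}(U+X+w_a)$ differs from $\operatorname{sgn}w_a$. On $F'$, the string $\operatorname{sgn}(U+X)$ also differs from $\operatorname{sgn}w_a$. Whp $F'$ is one of $K$ sets determined by $a$. Since $K2^{-\ell}\le\eta$, (7) gives $|F'|\le\ell$ whp. To conclude, note that $F\subseteq F'\cup T(w_a+X)\cup B(U)$. ∎

We now set aside the coordinates that are frequently big. Put
$$
n=\lceil L^2\sqrt{\log s}\,\rceil,\qquad N=nL,\qquad J=\{i:\Pr(i\in B(U),\ |B(U)|\le L)>1/N\}.
$$
Then $|J|\le nL^2$. Uniformly for $i\notin J$ we have $\Pr(i\in B(U))=o(1)$, and in particular $\lambda_i>0$.

The background $U$ is a sum of independent *terms*, each a random scalar times a fixed vector. For a set $I$ of terms, let $Z_I$ be their sum minus its coordinatewise median, taking the midpoint if the median is not unique.

**Lemma 9.** *For each $I$ there is a set of **tame** values of $Z_I$, attained whp uniformly in $I$, such that $|B(Z_I/2)|\le8L$ whenever $Z_I$ is tame, and*
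$$
\Pr(Z_I\text{ is tame},\ i\in B(Z_I/2))\le8/N\quad\text{for all }i\notin J. \tag{10}
$$

*Proof.* Obtain $U'$ from $U$ by resampling the terms in $I$, so that $U-U'=Z_I-Z_I'$. Let $\mathcal E$ be the event $|B(U)|,|B(U')|\le L$. Call $Z_I$ tame if $\Pr(\mathcal E\mid Z_I)\ge3/4$. This holds whp by Lemma 8.

Suppose that $Z_I$ is tame and $|Z_{I,i}|>2\lambda_i$. Since $Z'_{I,i}$ has median zero, $|U_i-U_i'|>2\lambda_i$ with conditional probability at least $1/2$. Hence
$$
\Pr(\mathcal E,\ i\in B(U)\cup B(U')\mid Z_I)\ge1/4.
$$
Summing over $i$ gives the first claim, and averaging over $Z_I$ gives the second. ∎

Consider a partition of the terms into at most five parts $I_l$, and write $U=c+\sum_lZ_{I_l}$ with a deterministic vector $c$. For $i\notin J$, with positive probability we have $|U_i|\le\lambda_i$ and $|Z_{I_l,i}|\le2\lambda_i$ for all $l$. Therefore
$$
|c_i|\le11\lambda_i\quad\text{for }i\notin J. \tag{11}
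$$
By independence and Lemma 9, the following holds with probability $1-o(1)-O(L/N)=1-o(1)$:
$$
\text{all parts are tame, and no }i\notin J\text{ lies in two of the sets }B(Z_{I_l}/2). \tag{12}
$$

The next lemma is the main step.

**Lemma 10.** *Whp $\operatorname{sgn}(U+w_a)$ agrees with $\operatorname{sgn}w_a$ outside $J\cup T(w_a)$.*

*Proof.* Suppose not. Along a subsequence there is a constant $\delta>0$ such that, for a set of units $a$ of $\alpha$-mass at least $\delta$, a disagreement has conditional probability at least $\delta$.

Put $r=2nL^2$. By Lemmas 3 and 5, whp $\operatorname{sgn}(U+X+w_a)$ lies in $S$ and is not bad for $\mathcal G(n,r)$. We can therefore fix one of the above units $a$ for which these two statements and Lemma 8 hold whp conditionally on $a$. Write $w=w_a$ and $\sigma=-\operatorname{sgn}w$.

**Three independent sources of disagreement.** Say that $Z_I$ *hits* a coordinate $i\notin J\cup T(w)$ if $Z_I$ is tame and
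$$
\sigma_iZ_{I,i}\ge|w_i|-19\lambda_i .
$$
This implies $i\in B(Z_I/2)$. Let $\gamma(I)$ be the probability that $Z_I$ hits some coordinate. A disagreement at $i$ implies $\sigma_iU_i\ge|w_i|$. By (11) and (12), every partition into at most five parts satisfies
$$
\sum_l\gamma(I_l)\ge\delta-o(1). \tag{13}
$$

If $I$ is a single term, then $Z_I$ is a multiple of a fixed vector $v$. A hit then forces $B(Z_I/2)$ to contain a fixed coordinate, namely one that maximizes $|v_i|/\lambda_i$ outside $J$. So $\gamma(I)\le8/N$ by (10).

Order the terms. Let $I_1$ be the shortest initial segment with $\gamma(I_1)\ge\delta/4$. Let $I_2$ be the shortest following segment with $\gamma(I_2)\ge\delta/4$, and let $I_3$ be the rest. Apply (13), splitting off the last term of each segment already chosen. This shows successively that $I_1$ exists, that $I_2$ exists, and that $\gamma(I_3)\ge\delta/2-o(1)\ge\delta/4$.

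Write $U=c+Z_{I_1}+Z_{I_2}+Z_{I_3}$. Take independent copies $Z_{l,1},\dots,Z_{l,n}$ of $Z_{I_l}$, for $l=1,2,3$, and put
$$
Y_{\mathbf k}=\operatorname{sgn}(w+X+c+Z_{1,k_1}+Z_{2,k_2}+Z_{3,k_3}),\qquad \mathbf k\in[n]^3 .
$$
Each $Y_{\mathbf k}$ has the law of $\operatorname{sgn}(U+X+w)$. Call $\mathbf k$ tame if its three vectors are tame, and let $D=\{Y_{\mathbf k}:\mathbf k\text{ tame}\}$. We estimate $\mathbb E|D|$ in two ways.

**The set $D$ is small.** Let $H$ be the union of $J$, $T(w+X)$, and the sets $B(Z_{l,k}/2)$ over all tame $Z_{l,k}$. Whp $|H|\le nL^2+L+24nL\le r$. For $i\notin H$ and tame $\mathbf k$, the last four summands contribute at most $17\lambda_i$ in absolute value, so $Y_{\mathbf k,i}=\operatorname{sgn}(w_i+X_i)$.

Put $\tau=Y_{(1,1,1)}$. Whp $\tau D\in\mathcal G(n,r)$ and $\tau$ is not bad. By (2), whp
$$
|D|\le4|D\setminus S|+O(nL^2\log s+n^2L^2\log n).
$$
The last term is $O\big(n^3(L^{-2}+\log n/\sqrt{\log s})\big)=o(n^3)$. Also $\mathbb E|D\setminus S|=o(n^3)$. Hence $\mathbb E|D|=o(n^3)$.

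**The set $D$ is large.** With probability at least $(\delta/4)^3$, each of $Z_{1,1},Z_{2,1},Z_{3,1}$ hits a coordinate. Condition on this, and let $\iota_l$ be the first coordinate hit by $Z_{l,1}$. The $\iota_l$ are independent of each other and of $X$. By (10), each takes any given value with probability at most $32/(\delta N)$. Whp the following hold for $l=1,2,3$.

1. The coordinate $\iota_l$ lies in $B(Z_{l',k}/2)$ for no other tame $Z_{l',k}$. This uses (10) and $n/N\to0$.
2. The coordinate $\iota_l$ lies outside $F\cup T(w+X)$. This uses Lemma 8 and $L/N\to0$.
3. We have $|X_{\iota_l}|>50\lambda_{\iota_l}$, by (9).

We claim that $\operatorname{sgn}X_{\iota_l}=\sigma_{\iota_l}$ for all three $l$ with probability $1/8-o(1)$. Let $Y^*=\operatorname{sgn}(U^*+X)$ for a fresh copy $U^*$ of $U$. By item 3 and $\iota_l\notin J$, whp $Y^*_{\iota_l}=\operatorname{sgn}X_{\iota_l}$. As a function of a uniform string $y$, the probability $\Pr_{\iota_l}(y_{\iota_l}=\sigma_{\iota_l})$ has mean $1/2$ and variance $O(1/N)$. So all three of these probabilities are within $N^{-1/4}$ of $1/2$, outside a set of strings of measure $O(N^{-1/2})\le\eta$. By (7), whp $Y^*$ avoids this set. Independence proves the claim.

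On these events, coordinate $i=\iota_l$ of the pre-activation at $(1,1,1)$, multiplied by $\sigma_i$, is at least
$$
-|w_i|+50\lambda_i-11\lambda_i+(|w_i|-19\lambda_i)-4\lambda_i>0 .
$$
So $Y_{(1,1,1),i}=\sigma_i$. In contrast, for a tame $\mathbf k$ with $k_l\ne1$, items 1 and 2 give $Y_{\mathbf k,i}=\operatorname{sgn}(w_i+X_i)=-\sigma_i$.

Thus, with probability at least $(\delta/4)^3/9$, the index $(1,1,1)$ is tame and its output differs from that of every other tame index. By symmetry, $\mathbb E|D|\ge(\delta/4)^3n^3/9$. This contradicts the first estimate. ∎

*Proof of Proposition 7.* Put $n'=\lceil\mu/\eta\rceil$. Take independent copies $U^{(0)},\dots,U^{(n')}$ of $U$, and let $Y_k=\operatorname{sgn}(U^{(k)}+w_a)$. Let $\tilde Y_k$ equal $Y_k$ on $J\cup T(w_a)$ and $Y_0$ elsewhere. By Lemma 10, each $\tilde Y_k$ equals $Y_k$ whp.

Let $D=\{\tilde Y_1,\dots,\tilde Y_{n'}\}$. Whp $Y_0D$ belongs to the catalogue $\mathcal H((U^{(1)},\dots,U^{(n')}),J,L)$. By (2) and $L\ge\log\log s$, the logarithm of the size of this catalogue is $O(\mu)$. The catalogue is independent of $Y_0$, so by (7) whp $Y_0$ is not bad for it. Lemma 5 gives $\mathbb E|D\setminus S|=o(n')$. Therefore
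$$
\mathbb E|D|\le o(n')+O(\mu)=o(n').
$$
By symmetry, whp $Y_1$ is repeated among $Y_2,\dots,Y_{n'}$. Given $a$, a string of conditional probability less than $1/(2n')$ is repeated with probability at most $1/2$. So whp $Y_1$ lies in $M_a=\{y:\Pr(Y_1=y\mid a)\ge1/(2n')\}$, which has at most $2n'$ elements. ∎

*Proof of Theorem 1.* Propositions 6 and 7 give $\mathcal P((\log s)^6)$. A second application of Proposition 7 gives $\mathcal P(K)$ with $K=O(\eta^{-1}\log s\log\log s)$. Apply this to the background $V$. By (3), the union of the sets $M_a$ has measure at most $mK2^{-s}=O(\eta^2)$. It contains $\operatorname{sgn}(V+w_a)$ whp, which contradicts (7). ∎

### 5.5 Discussion of the Proof

The final list size has a simple meaning. A dominating unit leaves $O(\log\log s)$ coordinates of its own choice to the rest of the layer, and each choice carries about $\log s$ bits. Lemma 10 shows that almost all of its other weights act only through their signs.

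The bound does not depend on the size of the weights. It therefore also holds for deterministic threshold outputs, which are limits of sigmoid outputs.

## 6 Results on the Sufficient Width

**Theorem 11.** *For every fixed $\epsilon>0$, almost all $S$ satisfy*
$$
m_\epsilon(u_S)=O_\epsilon\Big(\frac{2^s}{\log s\,\log\log s}\Big).
$$

Thus Theorem 1 is sharp. The proof uses large faces of the cube inside $S$, so it does not apply to targets such as the uniform distribution on strings of even parity. A different construction covers all targets.

**Theorem 12.** *For every $\epsilon>0$ there is a constant $C$ such that, for large $s$, every distribution $p$ on $\Omega$ satisfies*
$$
m_\epsilon(p)\le2^s\exp\Big(-\frac{\log\log s}{(\log\log\log s)^C}\Big).
$$

Both constructions have zero output bias. They extend to kernels by using one set of hidden units per input, switched off on all other inputs (Merkh and Montúfar, 2019, Lemma 6). Together with Corollary 2, this gives the following.

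**Corollary 13.** *For fixed $d\ge0$ and fixed $0<\epsilon\le\epsilon_0$,*
$$
s-\log_2m_\epsilon(d,s)=(\log\log s)^{1+o(1)}.
$$

## 7 Proofs for the Sufficient Width

In both constructions, the active unit of largest index writes most of the output, and the next active unit fills in the rest. We use deterministic outputs and allow activation probability one. Finite parameters approximate such networks arbitrarily well. Constant multiples of $\epsilon$ in the error are removed by rescaling $\epsilon$.

### 7.1 Sampling the Hidden Units

Let unit $a$ be active with probability $1/a$, and let $a_1>a_2>a_3$ be the three largest active indices. Then $a_1$ is uniform on $[m]$, $a_2$ is uniform on $[a_1-1]$ given $a_1$, and likewise for $a_3$.

Let $m$ be a multiple of $G$, and give unit $a$ the *level* $\lceil Ga/m\rceil$. As $m\to\infty$, the triple $(a_1,a_2,a_3)/m$ converges in law to three almost surely distinct numbers. We can therefore fix $G=G(\epsilon)$ such that, for large $m$, the three indices exist and have distinct levels with probability at least $1-\epsilon$.

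**Lemma 14.** *Give the units independent, identically distributed labels $\ell_a$, and let $w_a$ depend on $a$ and $\ell_a$. Let $2^k\le s$. Suppose that for each level $g$ there are a map $\Phi_g$ and distributions $\nu_{g,\ell}$ with the following properties.*

1. *If $a_1,a_2,a_3$ have distinct levels and $a_2$ has level $g$, then the output is $\Phi_g(\ell_{a_1},\ell_{a_2})$, except for a set of label pairs of probability $o(1)$.*
2. *Each map $\Phi_g(\ell,\cdot)$ takes at most $s$ values. For independent labels $\ell,\ell'$, the law of $\Phi_g(\ell,\ell')$ given $\ell$ has expected distance $o(1)$ from $\nu_{g,\ell}$.*
3. *The atoms of $\nu_{g,\ell}$ are at most $2^{-k}$, and $\mathbb E\nu_{g,\ell}$ is within $o(1)$ of $p$.*

*Then, for large $s$, some choice of $m=O_\epsilon(2^{s-k})$ labels gives error at most $3\epsilon$.*

*Proof.* A given triple of indices has probability $1/(m(a_1-1)(a_2-1))$. Conditioned on three distinct levels, $a_1$ and $a_2$ are therefore independent, and their laws have atoms at most $2G/m$.

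Let $\nu_a$ be independent copies of a random distribution on $M$ points with atoms at most $\theta$. For any probability vector $\rho$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\Big\|\sum_a\rho_a\nu_a-\mathbb E\nu_1\Big\|_1\le\sqrt{M\theta\max_a\rho_a}.
$$
Apply this first to the average over $a_2$, for a fixed label of $a_1$, with $M=s$ and $\theta=1$. Then use property 2, and apply it to the average over $a_1$ with $M=2^s$ and $\theta=2^{-k}$. The expected total error is at most
$$
\epsilon+o(1)+\sqrt{2Gs/m}+\sqrt{2G\,2^{s-k}/m}.
$$
It suffices to take $m\ge2G\,2^{s-k}/\epsilon^2$. ∎

### 7.2 Random Targets

*Proof of Theorem 11.* Let $k$ be maximal with $2^k/k\le\frac12\log_2s$. Then $2^k=\Theta(\log s\log\log s)$. Let $N(y)$ count the $k$-dimensional faces through $y$ whose other vertices all lie in $S$. Grouping pairs of faces by the number $j$ of shared directions gives
$$
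\frac{\mathbb EN(y)^2}{(\mathbb EN(y))^2}\le1+\sum_{j=1}^k\Big(\frac{k^2}s\Big)^j2^{2^j}\le1+\sum_{j=1}^k\Big(\frac{k^2}{\sqrt s}\Big)^j=1+o(1).
$$

To draw a label $(y,I)$, choose a uniform $k$-face contained in $S$. Let $I$ be its set of directions and $y$ a uniform vertex of it. The law of $y$ is proportional to $N(y)$ on $S$. By the second moment bound, it is within $o(1)$ of $u_S$ for almost all $S$.

For each $I$, the number of such faces is binomial with mean $2^{s-o(s)}$. By Bernstein's inequality and a union bound, for almost all $S$ the law of $I$ is within $o(1)$ of uniform. For the same reason, all marginals of $u_S$ on $k$ coordinates are within $o(1)$ of uniform.

Put $w_{ai}=0$ for $i\in I$, and $w_{ai}=2^ay_i$ otherwise. Two independent labels $(y,I)$ and $(y',I')$ have $I\cap I'=\emptyset$ whp. If these are the labels of $a_1$ and $a_2$, the output is then $y'$ on $I$ and $y$ elsewhere. Lemma 14 applies, with $\nu_{g,\ell}$ the uniform distribution on the face. ∎

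### 7.3 Arbitrary Targets

For a general target, the second unit will compensate for each coordinate it flips by also flipping a partner coordinate. Partners are supplied by conditionally independent copies, a device used in entropy proofs of Sidorenko-type inequalities (Szegedy, 2014). The *deficiency* of a random variable is its Kullback–Leibler divergence from the uniform distribution on its state space.

**Lemma 15.** *Let $(z,c_{1,0},\dots,c_{r,0})\in\Omega\times[s]^r$ have deficiency $\Delta$. One can adjoin variables $c_{l,j}\in[s]$, $1\le j\le R$, such that every tuple $(z,c_{1,j_1},\dots,c_{r,j_r})$ has the original law, and the joint deficiency is at most $(R+1)^r\Delta$.*

*Proof.* For $l=1,\dots,r$ in turn, adjoin $R$ conditionally independent copies of $c_{l,0}$, given all other variables constructed so far. At that stage, replacing $c_{l,0}$ by a copy preserves its joint law with those variables. Undoing the steps in reverse order proves the first claim. By the chain rule, each step multiplies the deficiency by at most $R+1$. ∎

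*Proof of Theorem 12.* Put
$$
R=\lceil2\log_2\log\log s\rceil,\qquad k=\Big\lfloor\frac{\log_2\log s}{2(R+1)^G}\Big\rfloor,\qquad n=k(R+1)^G .
$$
Then $2^n\le\sqrt{\log s}$ and $n2^{-R}=o(1)$. It suffices to use $O_\epsilon(2^{s-k})$ units.

**Heavy strings.** At most $2^{s-k}$ strings have $p(y)>2^{k-s}$. Give each of them a unit whose weight vector is a positive multiple of $y$, with magnitudes growing geometrically above all other weights. Choose the activation probabilities so that the unit of $y$ is the largest active unit with probability $p(y)$. If the remaining mass is at most $\epsilon$, we are done. Otherwise its normalization has density at most $2^k/\epsilon$. So we may assume that $p$ has deficiency at most $2k$.

**Partners.** We use $n$ abstract *slots*, divided into sets $I_0,\dots,I_G$. The set $I_0$ has $k$ slots. The set $I_g$ has $R$ partners for each slot of $I_{<g}=I_0\cup\dots\cup I_{g-1}$. Given a map $c$ from slots to coordinates and a set $E$ of slots, let $y^E$ be $y$ with the coordinates $c_i$, $i\in E$, flipped one after another.

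Start with $y\sim p$ and independent uniform $c_i$ for $i\in I_0$. For $g=1,\dots,G$, apply Lemma 15 to $z=y^{I_{<g}}$ and $(c_i)_{i\in I_{<g}}$ to define $c$ on $I_g$. Suppose that $E\subseteq I_{<g}$, and that $E'\subseteq I_g$ consists of one partner for each slot of $E$. Then
$$
y^{E\cup E'}=z^{(I_{<g}\setminus E)\cup E'}\quad\text{has law }p. \tag{14}
$$

Passing between $y$ and $z$ is a bijection for fixed $c$, and $(R+1)^{|I_{<g}|}\le2^{|I_g|}$. So the final deficiency of $(y,c)$ is at most $2k2^n=o(\log s)$. The part of its law where the density exceeds $s^{1/10}$ therefore has mass $o(1)$. Remove this part, and also the part where $c$ is not injective, which loses at most a further $n^2s^{-9/10}$. Call the remaining density $\phi(y,c)$.

For a set $A$ of slots, let $\Psi_g(A)$ consist of $A\cap I_{<g}$ together with, for each of these slots, its first partner in $A\cap I_g$, if there is one. Let $\nu_{g,y,c}$ be the law of $y^{\Psi_g(A)}$ for a uniformly random $A$. For injective $c$, its atoms are at most $2^{-k}$. A required partner is missing with probability at most $n2^{-R}$. By (14), the integral of $\nu_{g,y,c}$ against $\phi$ is within $o(1)$ of $p$. The same holds for $\nu_{0,y,c}:=\delta_y$.

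**Labels.** Draw $B=\lceil s^{1/3}\rceil$ independent uniform *blocks* $(c^\zeta,\sigma^\zeta)\in[s]^n\times\{-1,1\}^n$. Whp their $Bn$ coordinates are distinct. Give the label $(y,\zeta)$ the weight
$$
\rho(y,\zeta)=B^{-1}2^{n-s}\,\phi(y,c^\zeta)\,\mathbf 1[y\circ c^\zeta=\sigma^\zeta].
$$
For $0\le g\le G$, the measure $\sum_{y,\zeta}\rho(y,\zeta)\nu_{g,y,c^\zeta}$ is an average of $B$ independent measures with entries at most $4^ns^{1/10}2^{-s}$. Its mean is within $o(1)$ of $p$. Its expected $\ell_1$ deviation from the mean is at most $4^ns^{1/10}/\sqrt B=o(1)$.

Fix blocks with distinct coordinates for which all these deviations are $o(1)$, and normalize $\rho$. This gives property 3 of Lemma 14. Moreover, the law of $y$ is within $o(1)$ of $p$, and each value of $\zeta$ has probability at most $s^{-1/5}$.

For two labels, put
$$
\Phi_g\big((y,\zeta),(y',\zeta')\big)=y^{\Psi_g(A)},
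$$
where the flips use $c^\zeta$, and $A$ is the set of slots at which $y'\circ c^\zeta$ differs from $\sigma^\zeta$. The marginals of $p$ on the disjoint blocks have deficiencies summing to at most $2k$. By Pinsker's inequality, the law of $A$ given the first label has expected distance $o(1)$ from uniform. Since $2^n\le s$, property 2 follows.

**Weights.** A unit of level $g$ with label $(y,\zeta)$ has weights $y_j(2m)^{e_j}$. We put $e_j=3g-1$, with two exceptions.

- In its own block, the slots of $I_{g'}$ have exponent $3g'$, for each $g'<g$.
- In every other block, let $A$ be the set of slots where $y$ differs from the sign pattern of that block. The slots of $\Psi_g(A)\cap I_g$ have exponent $3g+1$.

Suppose that $a_1,a_2,a_3$ have distinct levels, and that $a_2$ has level $g$. Suppose also that the labels of $a_1$ and $a_2$ have different blocks, which holds whp. All active units below $a_2$ have exponents at most $3g-2$.

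In each coordinate, the largest exponent is then attained by a unique unit, which decides the sign. This unit is $a_2$ on the slots of $I_{<g}$ in the block of $a_1$, and on the slots of that block where $a_2$ has exponent $3g+1$. Everywhere else it is $a_1$. The output is therefore $\Phi_g(\ell_{a_1},\ell_{a_2})$. This is property 1, and Lemma 14 completes the proof. ∎

## 8 Conclusion

At small fixed error, the number of parameters does not determine the size of a shallow stochastic network. For uniform distributions on random sets, the optimal saving over one unit per output string is of order $\log s\log\log s$, although each unit has $s$ weights. An unbounded saving is nevertheless possible for every target.

### Open Problems

- The exact worst-case order remains open. Does $O_\epsilon(2^s/(\log s\log\log s))$ suffice for all targets, including random sets of even-parity strings?
- Our proof gives no explicit value of $\epsilon_0$. What is the largest error for which Theorem 1 holds?
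- Corollary 2 uses only one row of the kernel. How does $m_\epsilon(d,s)$ behave when $d$ grows with $s$?

## References

- E. Blais and L.-Y. Tan. Approximating Boolean functions with depth-2 circuits. *SIAM J. Comput.* 44, 2015.
- F. Byramji, D. M. Kane, J. Morris and A. Ostuni. Hard-to-sample distributions from robust extractors. arXiv:2604.26179, 2026.
- C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Geb.* 9, 1968.
- T. Merkh and G. Montúfar. Stochastic feedforward neural networks: Universal approximation. arXiv:1910.09763, 2019.
- G. Montúfar. Universal approximation of Markov kernels by shallow stochastic feedforward networks. arXiv:1503.07211, 2015.
- G. Montúfar and J. Morton. When does a mixture of products contain a product of mixtures? *SIAM J. Discrete Math.* 29, 2015.
- G. Montúfar, J. Rauh and N. Ay. Maximal information divergence from statistical models defined by neural networks. arXiv:1303.0268, 2013.
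- R. M. Neal. Connectionist learning of belief networks. *Artificial Intelligence* 56, 1992.
- N. Pippenger. The shortest disjunctive normal form of a random Boolean function. *Random Structures & Algorithms* 22, 2003.
- G. Smirnov. Deep belief networks are exact. arXiv:2609.05572, 2026.
- B. Szegedy. An information theoretic approach to Sidorenko's conjecture. arXiv:1406.6738, 2014.
- E. Viola. The complexity of distributions. *SIAM J. Comput.* 41, 2012.
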